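# Load Balance of Random Walks in Arbitrary One-Hop Replication Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Queuing models of search by random walks take the traffic at a node to be proportional to its degree. With uniformly random sources and targets, this is exact on every connected network if searches must reach their targets. Under one-hop replication a search ends at a neighbor of its target. The identity is then lost, and the rule has been justified by fast mixing or mean-field arguments.

Here we determine how wrong the rule can be on an arbitrary connected network of $n$ nodes, for the simple random walk with uniform sources and targets. We prove that the expected loads on the links obey a concentration inequality that depends only on their mean. If the mean is at most $m$, the worst possible excess of a link over the mean is asymptotically $\log n/\log(\log n/m)$ when $1\le m=o(\log n)$, and $\sqrt{m\log n}$ when $\log n\ll m=n^{o(1)}$. The degree rule is asymptotically correct at every node whenever the mean squared degree is $o(n/\log n)$, however the network is wired. This threshold is sharp.

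## 1. Introduction

A *random walk* search passes a query from node to node, choosing a uniformly random neighbor at each hop. In a *one-hop replication network* nodes answer for their neighbors, so the walk stops once it is within one hop of its target.

Rodero-Merino, Fernández Anta, López and Cholvi [1] model such a system as a network of queues. Searches arrive at total rate $\gamma$, with uniform sources and targets. If $\bar l$ is the average search length and $\bar k$ the average degree, they estimate the load on a node $v$ of degree $k_v$ as

$$\hat\lambda_v=\frac{\gamma}{n}\Big(1+k_v\,\frac{\bar l}{\bar k}\Big).\tag{1}$$

Their search duration, load limit and rule for assigning capacities all follow from (1). They derive it by assuming that the walk is close to its stationary distribution.

We ask on which networks (1) is true. Nodes that are easy to reach answer more queries than they issue, and other nodes answer fewer. This creates a net current of messages, whose effect can accumulate across the network.

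**Previous Work and the Conservation of Traffic.** Without replication, each node absorbs as many searches as it creates. Narayan, Saniee and Marbukh [2] prove that (1) is then exact on every connected graph, and theirs is the closest result to ours. It is related to the conservation equation for exit frequencies [3]. It is also related to the random target lemma [4], which says that the mean time to reach a stationary random target (Kemeny's constant) does not depend on the source.

For walks that recognize a neighboring target, Guimerà et al. [5] express the loads exactly, through one matrix inverse per target. Degree rules for such traffic are obtained in [6,7] by mean-field arguments and simulation. Coverage with lookahead in power-law random graphs is analyzed rigorously in [8]. We know of no earlier bound on the error of (1) for general graphs. Our tools include Thomson's principle and a level-set argument in the style of the Nash-Williams inequality, both classical [9].

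**Our Contributions.** All our results concern the simple random walk on a connected graph, and none assumes fast mixing or independent degrees.

- *Concentration.* If sources and targets are independent and have the same distribution, the link loads satisfy a tail bound that involves only their mean (Theorem 1).
- *The most loaded link.* For uniform traffic we find its worst-case excess over the mean, with the leading constant, in the two ranges given in the abstract (Theorem 2).
- *The range of validity of (1).* For uniform traffic and mean squared degree $\overline{k^2}=o(n/\log n)$, the relative error at every node is at most $(1+o(1))(2\overline{k^2}\log n/n)^{1/2}$. The condition is sharp (Theorems 3 and 4).
- *Consequences.* We bound the errors in the search duration, load limit and capacity assignment of [1]. We also extend the random target lemma to one-hop replication, in asymptotic form, for maximum degree $o(\sqrt{n/\log n})$.

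Section 2 analyzes the load on links. Section 3 turns to nodes and to the duration of searches, and Section 4 concludes.

## 2. Analysis of Link Loads

### 2.1 Model and Assumptions

A *network* is a simple connected graph $G=(V,E)$ on $n$ nodes that is not complete. (In a complete graph no message is ever sent.) We write $\Delta$ for the maximum degree and $\Gamma(t)$ for the set formed by $t$ and its neighbors. Logarithms are natural.

The source and the target $t$ are drawn independently from a positive distribution $\sigma$. The walk stops on its first visit to $\Gamma(t)$, possibly at hop $0$. Put $N=1/\max_v\sigma_v$. The main case is *uniform traffic*, where $\sigma_v=1/n$ and $N=n$.

For a fixed target $t$ and a random source, let $e_t$ be the distribution of the node where the search ends. Let $g_t(v)$ be the expected number of times that $v$ forwards the query, divided by $k_v$. The *link load* at $v$ and its mean are

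$$x_v=N\sum_t\sigma_t\,g_t(v),\qquad \bar x=\sum_v\sigma_vx_v>0 .$$

For uniform traffic, $x_v$ is the expected number of messages that $v$ sends on each of its links when every node issues one search.

**Conservation and Energy.** Define

$$\mathbf Lf(v)=\sum_{u\sim v}(f(v)-f(u)),\qquad \mathcal E(f,g)=\sum_{uv\in E}(f(u)-f(v))(g(u)-g(v)),$$

so that $\mathcal E(f,g)=\sum_v g(v)\,\mathbf Lf(v)$. Counting the visits to $v$ by how they end and by how they begin gives $k_vg_t(v)+e_t(v)=\sigma_v+\sum_{u\sim v}g_t(u)$. That is,

$$\mathbf Lg_t=\sigma-e_t,\qquad \mathcal E(g_t,f)=\sum_v(\sigma_v-e_t(v))f(v).\tag{2}$$

Since $g_t$ vanishes on $\Gamma(t)$, which supports $e_t$, taking $f=g_t$ yields

$$\bar x=N\sum_t\sigma_t\,\mathcal E(g_t,g_t).\tag{3}$$

Summing $\mathbf Lx$ over a set $S\subseteq V$ yields

$$\sum_{u\in S,\ v\notin S,\ u\sim v}(x_u-x_v)=N\Big(\sigma(S)-\sum_t\sigma_te_t(S)\Big).\tag{4}$$

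The next four subsections prove the following.

**Theorem 1.** *In any network, let $X=x_t$ for a node $t$ drawn from $\sigma$. For every real $a$ and every $D>0$,*

$$P(X\le a)\;P(X\ge a+D+1)\le e^2\Big(1+\frac D{\bar x}\Big)^{-D}.$$

### 2.2 Traffic Across a Level

For the same random node $t$, let $Y=\min_{v\in\Gamma(t)}x_v$, so that $Y\le X$. For a level $w\in[x_{\min},x_{\max})$ define

$$S_w=\{v:x_v>w\},\qquad p(w)=P(X>w),\qquad q(w)=P(Y>w).$$

Let $N\,d(w)$ be the common value of the two sides of (4) for $S=S_w$. It is positive because $G$ is connected. We estimate it from each side.

- If $Y>w$, then $\Gamma(t)\subseteq S_w$ and $e_t(S_w)=1$. The right side of (4) therefore gives
$$0<d(w)\le p(w)-q(w)=P(Y\le w<X).\tag{5}$$
- If $Y\le w<X$, the link from $t$ to a neighbor of least load leaves $S_w$ and contributes $X-Y$ to the left side. Different nodes $t$ give different links. Since $N\sigma_t\le1$, we get $d(w)\ge \mathbb E[X-Y;\ Y\le w<X]$.

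Together these show that

$$\mathbb E[X-Y-1;\ Y\le w<X]\le0.\tag{6}$$

Thus the intervals $[Y,X)$ that contain a given level have average length at most one.

### 2.3 Cost of a Level

We show next that a level at which $q$ is close to $p$ contributes heavily to the mean load:

$$\bar x\ \ge\ \int_{x_{\min}}^{x_{\max}}\frac{q(1-p)}{p-q}\,dw.\tag{7}$$

Let $\psi$ be a step function and $f(v)=\int_{x_{\min}}^{x_v}\psi$. Cauchy–Schwarz on each link gives $\mathcal E(f,f)\le N\int\psi^2d$. By (2),

$$\mathcal E(g_t,f)=\int\psi z_t,\qquad\text{where } z_t(w)=p(w)-e_t(S_w).$$

Choose $\psi=z_t/(Nd)$. Then

$$\mathcal E(g_t,g_t)\ge2\mathcal E(g_t,f)-\mathcal E(f,f)\ge\int\frac{z_t^2}{Nd},$$

and (3) gives $\bar x\ge\int \mathbb E[z_t^2]/d$.

At a fixed level, $\mathbb E z_t=d$ by (4). On the event $Y>w$, which has probability $q<1$, we have $z_t=-(1-p)$. Applying Cauchy–Schwarz on the complementary event,

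$$\mathbb E z_t^2\ge q(1-p)^2+\frac{(d+q(1-p))^2}{1-q}\ge\frac{q(1-p)(1-p+d)}{1-q}.$$

By (5), $(1-p+d)/d\ge(1-q)/(p-q)$. This proves (7).

### 2.4 Comparison with a Unit Shift

Inequality (6) allows us to compare $Y$ with $X-1$. Put $b=a+D+1$, $\alpha=P(X\le a)$ and $\beta=P(X\ge b)$. We may assume $\alpha,\beta>0$. Then $[a,b)\subseteq[x_{\min},x_{\max})$, and $\beta\le p\le1-\alpha$ on $[a,b)$.

Clip $X$ and $Y$ to $[a,b]$, obtaining $X'$ and $Y'$, and let $\ell=X'-Y'$. For $w\in[a,b)$, clipping preserves the event in (6) and can only shorten the interval. For other $w$ the clipped event is empty. So, for any set of levels spaced one unit apart, summing (6) gives

$$\mathbb E[(\ell-1)M]\le0,\tag{8}$$

where $M$ counts those levels that lie in $[Y',X')$. Note that $M\le1$ whenever $\ell\le1$. We make two choices of levels.

- *Levels $c+1,c+2,\dots$* If $X'\le c+1$, then $M=0$. If $X'>c+1$ and $\ell>1$, then $M\ge1$. Hence
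$$(\ell-1)M\ge(\ell-1)\mathbf 1_{X'>c+1}\ge(X'-1-c)_+-(Y'-c)_+ .$$
- *Levels $c,c-1,\dots$* If $Y'>c$, then $M=0$. If $Y'\le c$ and $\ell>1$, then $M\ge1$. Hence
$$(\ell-1)M\ge(\ell-1)\mathbf 1_{Y'\le c}\ge(c-Y')_+-(c+1-X')_+ .$$

Taking expectations and using (8), we obtain, respectively,

$$\int_a^{b-1}\psi(w)\,p(w+1)\,dw\le\int_a^b\psi\, q\,dw,$$

$$\int_a^{b-1}\chi(w+1)\,(1-q(w))\,dw\le\int_a^b\chi\,(1-p)\,dw,$$

for $\psi=\mathbf 1_{[c,b)}$ with $c\in[a,b]$, and for $\chi=\mathbf 1_{[a,c+1]}$ with $c\in[a-1,b-1]$. By superposition, they hold for all bounded nonnegative $\psi$ and $\chi$ on $[a,b)$ with $\psi$ nondecreasing and $\chi$ nonincreasing.

Take $\psi=1/(q+\varepsilon)$ with $\varepsilon\downarrow0$, and $\chi=1/(1-p)$. The result is

$$\int_a^{b-1}\frac{p(w+1)}{q(w)}\,dw\le D+1,\qquad\int_a^{b-1}\frac{1-q(w)}{1-p(w+1)}\,dw\le D+1.\tag{9}$$

In particular, $q>0$ almost everywhere on $[a,b-1)$.

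### 2.5 Concentration of the Load

Let $\phi=\log\frac p{1-p}$ and $\xi=\phi-\log\frac q{1-q}>0$. We can write

$$\xi(w)=\big(\phi(w)-\phi(w+1)\big)+\log\frac{p(w+1)}{q(w)}+\log\frac{1-q(w)}{1-p(w+1)} .$$

Integrate over $[a,b-1)$, an interval of length $D$. The first term gives $\int_a^{a+1}\phi-\int_{b-1}^b\phi\le\log\frac1{\alpha\beta}$. By (9) and $\log y\le y-1$, each of the other two gives at most $1$. So the average $\bar\xi$ of $\xi$ on this interval satisfies

$$D\bar\xi\le2+\log\frac1{\alpha\beta}.$$

On the other hand, the integrand of (7) equals $1/(e^\xi-1)$, which is convex in $\xi$. Jensen's inequality gives $\bar x\ge D/(e^{\bar\xi}-1)$, that is, $\bar\xi\ge\log(1+D/\bar x)$. The two bounds on $\bar\xi$ prove Theorem 1. ∎

**Spread of the Loads.** Put $\Lambda=2+2\log(1/\min_v\sigma_v)$. Then

$$x_{\max}-x_{\min}\le\sqrt{\Lambda\,x_{\min}}+3\Lambda.\tag{10}$$

To see this, we may assume $D=x_{\max}-x_{\min}-1>0$. Theorem 1 gives $D\log(1+D/\bar x)\le\Lambda$. Since $\log(1+y)\ge2y/(2+y)$,

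$$D^2\le\Lambda(\bar x+D/2)\le\Lambda(x_{\min}+1+3D/2).$$

Hence $D\le\sqrt{\Lambda x_{\min}}+\sqrt\Lambda+3\Lambda/2$, and (10) follows because $\Lambda\ge2$.

### 2.6 Worst-Case Evaluation

From here until Section 3.4, traffic is uniform. Let $S(n,m)$ be the largest value of $x_{\max}-\bar x$ among networks with at most $n$ nodes and $\bar x\le m$.

**Theorem 2.** *Let $n\to\infty$ and $m=m(n)$.*

1. *If $1\le m=o(\log n)$, then $S(n,m)\sim\dfrac{\log n}{\log(\log n/m)}$.*
2. *If $m/\log n\to\infty$ and $m=n^{o(1)}$, then $S(n,m)\sim\sqrt{m\log n}$.*

For comparison, throw $mn$ balls into $n$ bins. The excess of the fullest bin has the same asymptotic value in the first range, and is larger by a factor $\sqrt2$ in the second [10]. Our loads, however, are expectations, and their imbalance comes from the topology alone.

**Upper Bounds.** Markov's inequality gives $P(X\le\bar x+1)\ge1/(m+1)$. Apply Theorem 1 with $a=\bar x+1$ and $D=x_{\max}-\bar x-2$, if this is positive. In both ranges,

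$$D\log(1+D/m)\le2+\log n+\log(m+1)=(1+o(1))\log n.$$

Solving for $D$ gives both upper bounds.

For the lower bounds we build two kinds of network, and bound $\bar x$ in them by Thomson's principle. The *energy* of a flow is the sum of its squared values on the links. Suppose that a flow carries the uniform distribution to a distribution on $\Gamma(t)$. Its inner product with the gradient of $g_t$ is $\frac1n\sum_vg_t(v)=\mathcal E(g_t,g_t)$, so its energy is at least $\mathcal E(g_t,g_t)$. By (3), if we choose one such flow for each target, *$\bar x$ is at most their total energy*.

**Chains of Cliques.** Fix integers $R\ge2$ and $L\ge1$. Take disjoint sets $C_0,\dots,C_L$ with $|C_i|=R^{L+1-i}$, and pick $h_i\in C_i$. Turn $W_0=C_0$ and each $W_i=C_i\cup\{h_{i-1}\}$, $i\ge1$, into a clique. The network has $n'\le|C_0|/(1-1/R)\le2|C_0|$ nodes.

For a target in $C_j$, move all the mass along the chain into $W_j$. A clique $W_i$ moves mass at most $1$ if $i<j$, and at most $R^{-i}$ if $i>j$. In a clique on $c$ nodes, a net supply $\nu$ is routed by the flow $(\nu_u-\nu_v)/c$, whose energy is $\|\nu\|_2^2/c$. So moving mass $y$ costs at most $2y^2/c$. At most $|C_i|/(R-1)$ targets have $j>i$, and therefore

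$$\bar x\le\frac{2L}{R-1}+n'\sum_{i\ge1}\frac{2R^{-2i}}{|C_i|}\le\frac{2L+4}{R-1}.$$

Now let $t\in C_0\setminus\{h_0\}$. Then $\Gamma(t)=C_0$, and $\mathbf Lg_t=1/n'$ outside $C_0$. For $i\ge1$, the net outflow of the gradient of $g_t$ at $v$, along the links of $W_i$, is $|W_i|g_t(v)-\sum_{W_i}g_t$. By conservation, it is at least $1/n'$ at $h_i$ and at most $-|C_i|/n'$ at $h_{i-1}$. Subtracting gives $g_t(h_i)-g_t(h_{i-1})\ge1/n'$. Summing over $i$ and $t$,

$$x_{h_L}\ge L(|C_0|-1)/n'\ge L(1-2/R).$$

In the first range take $R=\lceil\log n/m\rceil$ and $L=\lfloor\log_R(n/2)\rfloor-1$. Both tend to infinity, and $n'\le n$. Also $\bar x=O(L/R)=O(m/\log R)$, so $\bar x\le m$ for large $n$, and $x_{\max}-\bar x\ge(1-o(1))L$. This proves part 1.

**Ladders.** Fix integers $r,L\ge2$ and a real $\eta\in(0,1]$. Put $\kappa=1+2/r$, $b_L=r^4$ and $b_{i-1}=\lceil(1+\eta)b_i\rceil$. By induction,

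$$b_0\le(1+\eta)^L(r^4+1/\eta).\tag{11}$$

Start from a connected *base* graph containing a set $B_0$ of at least $rb_0$ nodes. Attach a *ladder* to it as follows.

- Add sets $H_0,\dots,H_L$ of $r^2$ *hubs* each.
- For $1\le i\le L$, add $b_i$ copies of $K_{r^2,r}$, called *blocks*. Let $O_i$ be the union of their large sides and $B_i$ the union of their small sides. Join the large side of each block to $H_{i-1}$ by a perfect matching.
- For $0\le i\le L$, join every node of $B_i$ to every node of $H_i$.

The classes form a chain $B_0,H_0,O_1,B_1,H_1,\dots,H_L$, and consecutive classes are joined by a biregular *bundle* of links. *Stage* $i\ge1$ is $O_i\cup B_i\cup H_i$, and stage $0$ is $H_0$. Stage $i$ has at most $\kappa r^2b_i$ nodes. Hence the number of nodes in stages $i,\dots,L$ is at most

$$\kappa r^2b_i(1+1/\eta).\tag{12}$$

*The load grows along the ladder.* By symmetry, $x$ is constant on each class other than $B_0$. Write $x(A)$ for its average on a class $A$. If a bundle of $c$ links joins $A$ to the next class $A'$, then (4) becomes

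$$c\,(x(A')-x(A))=\sum_{t\in A'}e_t(A)-\sum_{t\in A}e_t(A').$$

The last sum is at most $|A|$. This gives $x(B_i)-x(O_i)\ge-1/r$ for $i\ge1$, and $x(H_i)-x(B_i)\ge-1/r^2$ for $i\ge0$.

Let $t\in O_i$, and let $h$ be its neighbor in $H_{i-1}$. Run the walk from a uniform source until it hits $h$. From any node of $B_i$, it reaches $h$ in two hops, through $O_i$, with probability $1/(2r^2(r+1))$. So it visits $B_i$ at most $2r^2(r+1)$ times on average. By symmetry, the $b_i$ blocks share these visits equally.

The search for $t$ ends at $h$ unless it starts at $t$ or visits the small side of the block of $t$ before $h$. Since the network has at least $r^4$ nodes,

$$x(O_i)-x(H_{i-1})\ge1-\frac1{r^4}-\frac{2r^2(r+1)}{b_i}-\frac1{b_i}\ge1-\frac4r .$$

Adding the bounds for three consecutive bundles,

$$x(H_{i+1})-x(H_i)\ge1-\frac6r,\qquad x(O_{i+1})-x(O_i)\ge1-\frac6r.\tag{13}$$

*The mean load is small.* Suppose that flows inside the base, each of energy at most $\rho$, can carry the uniform distribution on the base to the uniform distribution on $B_0$, and into $\Gamma(t)$ for each base node $t$. If the whole network has $n$ nodes, we claim that

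$$\bar x\le4\rho n+(L+1)\big(\kappa^2/\eta+4r\big).\tag{14}$$

We use the following flows, in which gathering is always spread evenly over each bundle.

- For a ladder target $t\in B_j\cup H_j\cup O_{j+1}$, move the mass of the base to $B_0$ and gather all the mass on $B_j$. Then send it directly to a hub of $H_j\cap\Gamma(t)$. This last flow runs against the gathering flow on the links they share, so the energy of their sum is at most the sum of their energies.
- For a base target $t$, gather the mass of the ladder on $B_0$ and spread it uniformly over the base. Then move all the mass into $\Gamma(t)$.

The links of the base cost at most $4\rho$ per target.

Consider a bundle of $c$ links, with $M$ nodes on the side away from the base. The gathering flow across it is $1-M/n$ for at most $M$ targets, and $M/n$ for the others. Its total cost is at most

$$\frac{M(1-M/n)^2+M^2/n}{c}\le \frac Mc .$$

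The bundles that lead into the classes of stage $i$ have $\sum1/c\le\kappa/(r^2b_i)$. By (12), they cost at most $\kappa^2(1+1/\eta)$.

Finally, at most $\kappa r^2b_j$ targets use a hub of $H_j$, each at a cost of at most $1/(rb_j)$. Since $\kappa^2+\kappa r\le4r$, inequality (14) follows.

*Choice of parameters.* In the second range, fix $\delta\in(0,1)$ and $r\ge6/\delta$, so that $\kappa^2\le1+\delta$. Take

$$\eta=\sqrt{\log n/m},\qquad L=\lfloor(1-\delta)\sqrt{m\log n}\rfloor .$$

By (11) and (12), both $rb_0$ and the size of the ladder are at most $n^{1-\delta+o(1)}$. Let the base be a clique on the remaining $n-o(n)$ nodes, all of them in $B_0$. Then $\rho=0$, and (14) gives $\bar x\le(1-\delta^2+o(1))m\le m$ for large $n$. By (13),

$$x_{\max}-\bar x\ge\frac{|B_0|}n\big(x_{\max}-x(B_0)\big)\ge(1-o(1))(1-\delta)^2\sqrt{m\log n}.$$

As $\delta$ is arbitrary, this proves part 2. ∎

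## 3. Load on Nodes and Duration of Searches

### 3.1 Load on Nodes

A node processes the searches that it issues and the messages that it receives. Hence its true load and the average search length satisfy

$$\lambda_v=\frac\gamma n\Big(1+\sum_{u\sim v}x_u\Big),\qquad \mu:=\frac{\bar l}{\bar k}=\frac{\sum_vk_vx_v}{\sum_vk_v}.\tag{15}$$

So formula (1), evaluated with the true $\bar l$, replaces every link load by the weighted average $\mu$. Let $\omega=x_{\max}/x_{\min}$.

**Theorem 3.** *For uniform traffic on any network, with $\Lambda=2+2\log n$,*

$$\max_v\Big|\frac{\lambda_v}{\hat\lambda_v}-1\Big|\le\sqrt{\frac\Lambda\mu}+\frac{3\Lambda}\mu .$$

*Along any sequence of networks with $\overline{k^2}=o(n/\log n)$, both this error and $\omega-1$ are at most*

$$(1+o(1))\sqrt{2\,\overline{k^2}\log n/n}.$$

By (15), the error is at most $(x_{\max}-x_{\min})/\mu$. Since $x_{\min}\le\mu$, the first claim follows from (10).

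For the second, take $f=\mathbf 1_{\Gamma(t)}$ in (2). As $\mathcal E(f,f)\le\sum_{u\sim t}k_u$, Cauchy–Schwarz gives, for any $\sigma$,

$$\mathcal E(g_t,g_t)\ge\frac{(1-\sigma(\Gamma(t)))^2}{\sum_{u\sim t}k_u}.\tag{16}$$

The denominators add up to $n\overline{k^2}$. For uniform traffic, (3) and another use of Cauchy–Schwarz give

$$\bar x\ge\frac{(n-1-\bar k)^2}{n\,\overline{k^2}}=(1-o(1))\frac n{\overline{k^2}}.$$

Thus $\bar x/\Lambda\to\infty$. By (10), $x_{\min}\sim\bar x$ and $\omega-1\le(1+o(1))\sqrt{\Lambda/\bar x}$. The error is at most $\omega-1$, so the proof is complete. ∎

For example, the condition holds whenever the fraction of nodes of degree $k$ is at most $Ck^{-\tau}$, for fixed $C$ and $\tau>2$. Bottlenecks, clustering and degree correlations are all allowed.

### 3.2 Worst-Case Evaluation

We now show that the condition on the degrees cannot be relaxed. The order of the error is also attained for maximum degrees between about $n^{1/3}$ and $\sqrt{n/\log n}$.

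**Theorem 4.** *There is a constant $c>0$ with the following property. For every sufficiently large integer $Q$ and every integer $z\in[\log Q,Q]$, there is a network with $Q^2z\le n\le2Q^2z$ and $Q\le\Delta\le4Q$ that has two nodes $v,v'$ of equal degree whose loads under uniform traffic satisfy*

$$\frac{\lambda_{v'}}{\lambda_v}\ge1+c\,\Delta\sqrt{\frac{\log n}n}.$$

Take as base the Cartesian product $K_Q\,\square\,K_Q\,\square\,K_z$. A *line* is a set of $Q$ nodes that differ only in the first coordinate. Let $B_0$ be a line. The uniform distribution can be carried to the uniform distribution on any line by correcting the third coordinate and then the second. The energy is at most $1/(Q^2z)+1/Q^2$. For each base node $t$ the set $\Gamma(t)$ contains a line, so we may take $\rho=2/Q^2$.

Attach a ladder with

$$r=12,\qquad\eta=\sqrt{\log Q/z},\qquad L=\big\lfloor\tfrac14\sqrt{z\log Q}\big\rfloor .$$

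By (11), $b_0=O(Q^{3/4})$, so $rb_0\le Q$ as required. By (12), the ladder has $O(Q^{5/4})$ nodes. Hubs have degree at most $2Q$, base nodes have degree between $Q$ and $3Q+r^2$, and the other degrees are bounded. Hence $n$ and $\Delta$ are as stated.

By (14), $\bar x=O(z)$. Since $\Lambda=O(z)$, inequality (10) gives $x_{\max}=O(z)$.

A node of $B_i$, $i\ge1$, has $r^2$ neighbors in $O_i$, $r^2$ in $H_i$, and no others. Take $v\in B_1$ and $v'\in B_L$. By (13) and (15),

$$\frac{\lambda_{v'}-\lambda_v}{\lambda_v}\ge\frac{r^2(L-1)}{1+2r^2x_{\max}}=\Omega\big(\sqrt{\log Q/z}\big)=\Omega\big(\Delta\sqrt{\log n/n}\big).\qquad∎$$

Now take $z=\lceil A\log Q\rceil$ for a large constant $A$. Then $\Delta^2\log n/n=\Theta(1/A)$. So for every $\varepsilon>0$ there are arbitrarily large networks with $\overline{k^2}\le\Delta^2\le\varepsilon n/\log n$ in which two nodes of equal degree have a load ratio bounded away from $1$. On them, no function of the degree predicts all the loads with vanishing relative error.

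### 3.3 Search Duration, Load Limit and Capacities

Let searches arrive as a Poisson process. Let node $v$ serve them in order of arrival, with independent exponential service times of mean $T_v$. Taking the target as the class of a customer, this is a multiclass product-form network. If all $\lambda_vT_v<1$, node $v$ holds on average $\lambda_vT_v/(1-\lambda_vT_v)$ searches in equilibrium [11, Ch. 3].

Put $w_v=\lambda_vT_v/\gamma$, which does not depend on $\gamma$. The load limit and, by Little's law, the average search duration are

$$\gamma_o=\min_v\frac1{w_v},\qquad T(\gamma)=\sum_v\frac{w_v}{1-\gamma w_v},$$

with $T(\gamma)=\infty$ for $\gamma\ge\gamma_o$. The estimates $\hat\gamma_o$ and $\hat T$ of [1] use $\hat\lambda_v$ in place of $\lambda_v$.

Assume $x_{\min}>0$. Both $n\lambda_v/\gamma$ and $n\hat\lambda_v/\gamma$ lie between $1+k_vx_{\min}$ and $\omega(1+k_vx_{\min})$. Therefore

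$$\omega^{-1}\le\frac{\gamma_o}{\hat\gamma_o}\le\omega,\qquad \omega^{-1}\hat T(\gamma/\omega)\le T(\gamma)\le\omega\,\hat T(\omega\gamma).$$

Next let $T_v=f(k_v)/c_v$, where $f$ is positive and increasing and a given list of capacities $c_v$ is to be assigned to the nodes. *Assigning the capacities in order of degree, and then multiplying them by $\omega$, gives an average duration no greater than that of the best assignment of the original capacities.*

To see this, consider the fictitious loads $\frac\gamma n(1+k_vx_{\min})$. They increase with the degree, so the sorted assignment is optimal for them. This is the exchange argument of [1], and it follows from the convexity of $y\mapsto e^y/(1-\gamma e^y)$, taken as $\infty$ when $\gamma e^y\ge1$. The true loads are at least the fictitious ones and at most $\omega$ times as large, which proves the claim.

By Theorem 3, all these statements hold with $\omega\to1$ when $\overline{k^2}=o(n/\log n)$.

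### 3.4 Relationship between Search Length and Source

Finally, let $\sigma_t=k_t/2|E|$ be the stationary distribution. Let $K_v$ be the expected length of a search from $v$ for a target drawn from $\sigma$. Without replication, $K_v$ is Kemeny's constant. We show that with one-hop replication, *if $\Delta=o(\sqrt{n/\log n})$, then*

$$\frac{\max_vK_v}{\min_vK_v}\le1+(2+o(1))\,\Delta\sqrt{\frac{\log n}n}.\tag{17}$$

Let $G_t(s,v)$ be the expected number of visits to $v$ before reaching $\Gamma(t)$, starting from $s$. Reversibility gives $k_sG_t(s,v)=k_vG_t(v,s)$. So $2|E|\,g_t(v)=\sum_sG_t(v,s)$, which is the expected length of a search for $t$ from $v$. Since $N=2|E|/\Delta$, we have $x_v=K_v/\Delta$.

Moreover, $\sum_t\sigma(\Gamma(t))\le\Delta+1$. By (3) and (16),

$$\bar x\ge\frac1{\Delta^2}\sum_t\big(1-\sigma(\Gamma(t))\big)^2\ge\frac{(n-\Delta-1)^2}{n\Delta^2}.$$

Here $\Lambda\le2+4\log n$, so (17) follows from (10) as in the proof of Theorem 3. ∎

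## 4. Conclusions

One-hop replication breaks the exact proportionality between traffic and degree, but no topology can break it by more than Theorem 1 allows. For uniform traffic and $\overline{k^2}=o(n/\log n)$, the degrees and the average search length determine every node's load asymptotically. Given the service times, they also determine the load limit. Any further assumption on the wiring is needed only to estimate the average search length.

Some questions remain. We have not determined the constant in Theorem 2 when $m$ is of order $\log n$, nor whether the error in Theorem 3 is attained by networks of bounded degree. Our proof also does not cover two-hop replication or the avoiding random walks of [1].
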